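\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\J{{\bf J}}\def\W{{\bf W}}\def\M{{\bf M}}\def\A{{\bf A}}
\def\D{{\bf D}}\def\R{{\bf R}}\def\V{{\bf V}}
\def\x{{\bf x}}\def\y{{\bf y}}\def\z{{\bf z}}\def\m{{\bf m}}
\def\u{{\bf u}}\def\w{{\bf w}}\def\q{{\bf q}}\def\dd{{\bf d}}\def\vv{{\bf v}}
\def\e{\varepsilon}\def\ee{{\sf e}}
\def\N{{\cal N}}\def\HH{{\cal H}}\def\GG{{\cal G}}\def\cS{{\cal S}}
\def\LL{{\cal L}}\def\KK{{\cal K}}\def\EE{{\cal E}}\def\BB{{\cal B}}

\begin{document}

\title{The random mean-field limit of a balanced asymmetric neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ neurons with a smooth bounded gain function, coupled by a
random matrix of Rajan--Abbott type. Its excitatory and inhibitory columns
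have means of order $n^{-1/2}$, which cancel. For sub-Gaussian weights and
i.i.d.\ initial potentials which are Lipschitz images of Gaussian variables,
we prove that the empirical measure converges in law, on bounded time
intervals, to a universal random measure. The limit is driven by a common noise
which the network generates itself. This is a rigorous form of the stochastic
mean-field theory of Hayakawa and Fukai. For the gain $\tanh$, zero row sums
and centered initial data we find the exact stability threshold of the limit.
Above the threshold we solve the limit for large mean coupling $a$, small
initial data and times $t\le a^{1/10}$. The neurons synchronize, their common
potential tunes itself to the critical gain, and it switches between two
values on the time scale $\sqrt t$, with an explicit law.
\end{abstract}

\section{Introduction}

A standard model for the potentials $x_1(t),\dots,x_n(t)$ of randomly connected
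neurons is
\begin{equation}\label{dyn}
\x'=-\x+\J'\phi(\x),
\end{equation}
where the gain function $\phi$ acts on each coordinate. For independent
centered entries of variance $g^2/n$, Sompolinsky, Crisanti and Sommers
\cite{SCS} argued that the neurons become independent as $n\to\infty$, so that
their empirical measure is self-averaging. Theorems of this kind for noisy
dynamics go back to \cite{BG}. They now cover non-Gaussian entries \cite{DLZ},
rates of convergence \cite{AH}, and nonlinear interactions with means of order
$1/n$ \cite{Tou}.

A real neuron is either excitatory or inhibitory (Dale's law). In a dense
network this makes the mean of an entry as large as its standard deviation.
Rajan and Abbott \cite{RA} therefore proposed the matrix
\begin{equation}\label{RA}
\J'=\J+a\M,\qquad \M\x=(\m,\x)\u,\qquad \u=(1,\dots,1),
\end{equation}
where $\J$ is centered and $\m$ is a unit vector orthogonal to $\u$. Feng,
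Shcherbina and Tirozzi \cite{FST} studied (\ref{dyn}) with this matrix for
$\phi(x)=x$, Gaussian entries and $\J\u=0$. They found that the part of the
dynamics generated by $\J$ is self-averaging. When both populations have the
same initial mean, $\M$ adds to all potentials a common Gaussian term of order
one. In the linear system this term does not act back on the differences
between neurons.

For nonlinear $\phi$ it does, because it changes the slope of $\phi$ at every
neuron. A fluctuation of order $n^{-1/2}$ in the population rates then moves the
macroscopic state, which in turn determines the law of that fluctuation. The
resulting dynamics has been explored numerically and heuristically. Garc\'ia del
Molino, Pakdaman, Touboul and Wainrib \cite{GPTW} observed synchronization.
Landau and Sompolinsky \cite{LS} observed that for large $a$ the common
potential moves between the two points at which $g\phi'=1$, a form of
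self-tuned criticality. Hayakawa and Fukai \cite{HF} proposed a mean-field
theory in which the common potential stays random for $n=\infty$.

As far as we know, none of this has been proved. Since $\|\M\|=\sqrt n$,
Gronwall's inequality amplifies errors by $e^{C\sqrt n}$. Moreover, one needs
limit theorems along a trajectory which is itself selected by the disorder; in
the related recent work \cite{SBJP}, concentration along such trajectories is
an assumption. The kinetic limit of balanced networks in \cite{MV} is
deterministic. In \cite{ELL,PRS} a common noise does emerge, but from randomness
which is renewed at every spike. The system (\ref{dyn}) has no such martingale
structure.

We prove three theorems. Theorem \ref{thm:1} gives the limit of (\ref{dyn}) on
bounded time intervals for all $a$ and $g$, with or without zero row sums. It
assumes a smooth bounded $\phi$, sub-Gaussian entries whose law depends only on
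the column, and i.i.d.\ initial data which are Lipschitz images of Gaussian
variables. The other two theorems concern the limit for $\phi=\tanh$, zero row
sums and centered initial data. Theorem \ref{thm:2} shows that the stability
threshold is $g=1$ for every $a$. Theorem \ref{thm:3} treats $g>1$ and
$a\to\infty$, with initial data which tend to zero at most polynomially fast in
$a$. It proves synchronization and self-tuned criticality up to time
$a^{1/10}$. It also shows that in this range the switching slows down with age:
the correlation of the common potential at times $t$ and $t+s\sqrt t$ tends to
\[
\frac2\pi\arcsin e^{-s^2/4}.
\]

Several ideas are borrowed. We prescribe (``clamp'') the common potential as in
\cite{HF}, and we treat the output of a removed neuron as a given function as
in \cite{FST}. The expansion around the common potential is that of
\cite{GPTW,LS}. The Gaussian power series which governs the switching is the
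counterpart of the common term of \cite{FST}, and is related to the series in
Tao's description \cite{Tao} of the outliers of (\ref{RA}). The main new step is
a central limit theorem which holds uniformly over all clamped trajectories.

\section{Notations and formulation of the results}

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. Let
$\W$ have independent entries. The law of $W_{ij}$ may depend on $j$ and $n$,
but not on $i$, and
\begin{equation}\label{W}
E\{W_{ij}\}=0,\quad E\{W_{ij}^2\}=\sigma_j,\quad E\{e^{W_{ij}^2/C}\}\le2,\quad
n^{-1}\sum_j\sigma_j\to g^2,
\end{equation}
with $g>0$. In (\ref{RA}) we fix $a\ge0$ and take a deterministic $\m$ such that
\begin{equation}\label{m}
(\m,\u)=0,\qquad|\m|=1,\qquad|\m|_\infty\le Cn^{-1/2}.
\end{equation}
The centered part is
\begin{equation}\label{J}
\J=\A({\bf I}-\u\pi^T),\qquad\A=n^{-1/2}\W.
\end{equation}
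Here either $\pi=0$, in which case we put $\vartheta=0$, or $\pi$ is a
deterministic probability vector with $|\pi|_\infty\le C/n$, in which case
$\J'\u=0$ and we put $\vartheta=1$. We assume that $\phi\in C^3(\mathbb R)$ has
bounded derivatives and $|\phi|\le1$. The $x_i(0)$ are independent of $\W$ and
are independent copies of a variable $\xi$, which is a Lipschitz function of a
standard normal variable.

\begin{remark}
Gaussian entries with $\pi_j=\sigma_j/\sum_k\sigma_k$ give the matrix of
\cite{FST}. The choices $\pi=0$ and $\pi_j=1/n$ give the two models of
\cite{HF}. An example which obeys Dale's law exactly is
$J'_{ij}=am_j\chi_{ij}/p_0$, with independent Bernoulli variables $\chi_{ij}$
of mean $p_0\in(0,1)$.
\end{remark}

The limit involves two sources of randomness. The first describes the choice of
a neuron. Let $(\Omega_0,P_0)$, with expectation $E_0$, be generated by $\xi$
and an independent sequence of independent standard normal variables. Let
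$\GG\subset\HH=L^2(P_0)$ be the closed span of this sequence, and fix a linear
isometry $\cS:\HH\to\GG$. The norm of $\HH$ is written $\|\cdot\|$. For a
locally Lipschitz function $H$ with $H(0)=0$, define $X^H=H+Y^H$ by the
following Lipschitz equation in $\HH$:
\begin{equation}\label{Y}
(Y^H)'=-Y^H+g\cS\big(\phi(X^H)-\vartheta E_0\phi(X^H)\big),\qquad Y^H(0)=\xi.
\end{equation}
This is the usual mean-field equation with a prescribed common potential $H$.
Indeed, the last term is a centered Gaussian process, independent of $\xi$,
with a self-consistent covariance. Under $P_0$ the process $X^H$ has continuous
paths.

The second source describes the choice of a network. On another probability
space let $G(f)$, $f\in\HH$, be the centered Gaussian process with
$E\{G(f)G(\tilde f)\}={\rm Cov}_0(f,\tilde f)$. The common potential will solve
\begin{equation}\label{H}
H'(t)=-H(t)+aZ(H,t),\quad H(0)=0,\qquad Z(H,t)=G\big(\phi(X^H(t))\big).
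\end{equation}
Since $G$ is not a bounded functional, this equation needs justification. Let
$\LL_M$ be the set of $M$-Lipschitz functions on $[0,T]$ which vanish at $0$,
with the uniform metric. For the network (\ref{dyn}) put
\[
H_n(t)=a\int_0^te^{-(t-s)}(\m,\phi(\x(s)))\,ds,\qquad
\N_n=n^{-1}\sum_{i=1}^n\delta_{x_i(\cdot)}.
\]

\begin{theorem}\label{thm:1}
Assume (\ref{W})--(\ref{J}) and the above conditions on $\phi$ and $\x(0)$.

(i) The field $Z$ has a version which is continuous on $\LL_M\times[0,T]$ for
all $M$ and $T$. Almost surely (\ref{H}) has a unique solution $H$ on
$[0,\infty)$.

(ii) Let $\N$ be the law of $X=X^H$ under $P_0$. For every $T$ the pair
$(H_n,\N_n)$ converges in distribution to $(H,\N)$ in
$C[0,T]\times{\cal P}(C[0,T])$, where ${\cal P}$ carries the weak topology. The
bounded Lipschitz distance between $\N_n$ and the empirical measure of any
deterministic set of at least $n/C$ neurons tends to zero in probability.
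\end{theorem}

Thus the limit depends on the weights only through $a$, $g$ and $\vartheta$. The
variable $H'(0)$ is normal with variance $a^2{\rm Var}\,\phi(\xi)$, so
self-averaging fails whenever this number is positive.

\begin{theorem}\label{thm:2}
Let $\phi=\tanh$, $\vartheta=1$, $E_0\xi=0$, $E_0\xi^2>0$ and $a\ge0$.

(i) If $g<1$, then almost surely $e^{\gamma t}\|X(t)\|\to0$ for every
$\gamma<1-g$.

(ii) For every $g$, almost surely
$\limsup_{t\to\infty}t^{-1}\int_0^tgE_0\phi'(X(s))ds\le1$. In particular, for
$g>1$ the activity persists:
\[
\liminf_{t\to\infty}\frac1t\int_0^tE_0\tanh^2X(s)\,ds\ge1-\frac1g.
\]
\end{theorem}

The next theorem shows that strong mean coupling drives the gain to the
critical value in (ii). For $g>1$ define $x_c>0$ by $g\tanh'(x_c)=1$.

\begin{theorem}\label{thm:3}
Let $\phi=\tanh$, $\vartheta=1$, $g>1$, $E_0\xi=0$ and $E_0\xi^2=1$. Consider
(\ref{Y})--(\ref{H}) with the initial value $\e\xi$. Let $a\to\infty$ and
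$\e=\e(a)\to0$, with $\e\ge a^{-L}$ for a fixed $L$. There is $C=C(g,L)$ such
that the following holds.

(i) With probability tending to one, for all $t\le a^{1/10}$,
\[
\|X(t)-H(t)\|\le C\big(\e e^{-t/2}+a^{-4/5}\big),\qquad
\Big|\int_0^tg\phi'(H(s))ds-t\Big|\le C\log a.
\]

(ii) Let $(\log a)^3\le t_a\le\frac12a^{1/10}$. In the sense of
finite-dimensional distributions,
\[
\big(H(t_a+s\sqrt{t_a})\big)_{s\in\mathbb R}\ \longrightarrow\
\big(x_c\,{\rm sign}\,B(s)\big)_{s\in\mathbb R},
\]
where $B$ is the centered stationary Gaussian process with
$E\{B(0)B(s)\}=e^{-s^2/4}$.
\end{theorem}

\begin{remark}
The initial spread $\e$ may tend to zero arbitrarily slowly. In Theorems
\ref{thm:2} and \ref{thm:3} the limit $n\to\infty$ is taken first. We do not
treat times growing with $n$ at a prescribed rate. Theorem \ref{thm:3} makes no
claim about $t\to\infty$ at fixed $a$.
\end{remark}

\section{Proofs}

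We write $\|\cdot\|_p$ for the $L^p$ norm over the disorder and the initial
data. Products of vectors are taken coordinate by coordinate. We use the
following known facts, for which see \cite{V} unless another source is given.

\begin{itemize}
\item[(a)] The variables $\|\A\|$ and $n^{-1/2}|\x(0)|$ exceed $C+v$ with
probability at most $2e^{-nv^2/C}$.
\item[(b)] (Dudley) Let a subset of $\HH$ have covering numbers $N(\delta)$ with
$I=\int_0^\infty\sqrt{\log N(\delta)}\,d\delta<\infty$. Then $G$ has a continuous
version on it, and $E\sup|G(f)|\le CI+\sup\|f\|$.
\item[(c)] (Sudakov--Fernique) If two centered Gaussian vectors satisfy
$\|\zeta_\alpha-\zeta_\beta\|_2\le\|\tilde\zeta_\alpha-\tilde\zeta_\beta\|_2$
for all $\alpha,\beta$, then
$E\max|\zeta_\alpha|\le2E\max|\tilde\zeta_\alpha|+\max\|\zeta_\alpha\|_2$.
\item[(d)] Let $\zeta$ be a function of independent variables, and let
$\zeta^{(k)}$ be obtained by resampling the $k$-th one. For $p\ge2$,
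\[
\|\zeta-E\zeta\|_p\le C\sqrt p\,
\Big\|\Big(\sum_kE'(\zeta-\zeta^{(k)})^2\Big)^{1/2}\Big\|_p,
\]
where $E'$ averages over the new variables \cite{BBLM}. For a locally Lipschitz
function of independent standard normal variables,
$\|\zeta-E\zeta\|_p\le C\sqrt p\,\|\,|\nabla\zeta|\,\|_p$ \cite{P}.
\end{itemize}

Fix $T$. It is convenient to clamp the mean rate $r=(\pi,\phi(\x))$ as well as
$H$. A {\it control} is an element $c=(H,r)$ of the compact set
\[
\KK_M=\{(H,r):\ H\in\LL_M,\ |r|\le1,\ r\hbox{ is $M$-Lipschitz}\},\qquad M\ge1.
\]
For $\delta\le1$ the set $\KK_M\times[0,T]$ has a $\delta$-net of cardinality at
most $e^{CM/\delta}$. Put $\psi(t,y)=\phi(H(t)+y)-r(t)$, so that $|\psi|\le2$,
and define
\[
(Y^c)'=-Y^c+g\cS\psi(t,Y^c),\quad Y^c(0)=\xi,\qquad Z(c,t)=G(\psi(t,Y^c(t))).
\]

\medskip
{\bf Proof of Theorem \ref{thm:1}(i).} By Gronwall's inequality,
$\psi(t,Y^c(t))\in\HH$ is $C$-Lipschitz in $c$ and $CM$-Lipschitz in $t$, with
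$C$ independent of $M$. Its norm is at most $2$. By (b), $Z(c,t)$ has a
continuous version, and $E\sup_{\KK_M\times[0,T]}|Z|\le C\sqrt M$. For
$H\in\LL_M$ the function $r^H=\vartheta E_0\phi(X^H)$ is $CM$-Lipschitz and
depends continuously on $H$. Hence $Z(H,t)=Z((H,r^H),t)$ is the required
version. Summing over dyadic $M$, we find a finite random $\Lambda$ such that
\begin{equation}\label{growth}
\sup_{\LL_M\times[0,T]}|Z|\le\Lambda M^{3/4}\qquad\hbox{for all }M\ge1.
\end{equation}

On the space ${\rm span}(1,\xi)+\GG$, which contains $X^H(t)$, the norms of
$L^2(P_0)$ and $L^4(P_0)$ are equivalent. We may therefore differentiate in
$\HH$:
\[
\partial_\lambda\phi(X^{H+\lambda h}(t))\big|_{\lambda=0}
=\phi'(X^H(t))\Big(h(t)+\int_0^tQ(t,s)h(s)ds\Big).
\]
Here $Q(t,s)\in\GG$ solves
\[
\partial_tQ=-Q+g\cS(1-\vartheta E_0)\big(\phi'(X^H(t))Q\big),\qquad
Q(s,s)=g\cS(1-\vartheta E_0)\phi'(X^H(s)).
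\]
By the same equivalence of norms, $Q$ and $\phi'(X^H(t))Q(t,s)$ are Lipschitz
functions of $(H,t,s)$, $H\in\LL_M$, with values in $\HH$. So by (b) the fields
$G(\phi'(X^H(t)))$ and $G(\phi'(X^H(t))Q(t,s))$ are almost surely bounded.
Apply $G$ and integrate along the segment from $H$ to $\tilde H$. This gives
\begin{equation}\label{lip}
|Z(H,t)-Z(\tilde H,t)|\le\Lambda_M\sup_{s\le t}|H(s)-\tilde H(s)|
\end{equation}
with a finite random $\Lambda_M$, first on a countable dense set and then on all
of $\LL_M\times[0,T]$. Choose $M\ge1$ with $2a\Lambda M^{3/4}\le M$. By
(\ref{growth}) the map $H\mapsto a\int_0^te^{-(t-s)}Z(H,s)ds$ preserves $\LL_M$.
By (\ref{lip}) its iterates converge, and the solution is unique on every
initial interval. Since $T$ is arbitrary, (i) follows. $\square$

\medskip
We turn to finite $n$. Until the end of the proof of Theorem \ref{thm:1}, $M$ is
fixed and constants may depend on $M$ and $T$. All estimates are uniform in the
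controls, the times and the indices of neurons. The {\it clamped network} with a
deterministic control $c$ and source $\eta$ is
\begin{equation}\label{clamp}
\y(t)=\eta(t)+\int_0^te^{-(t-s)}\A\psi(s,\y(s))ds,\qquad
Z_n(c,t)=(\m,\psi(t,\y(t))).
\end{equation}
Unless stated otherwise, $\eta(t)=e^{-t}\x(0)$. Our aim is to prove that
$Z_n\to Z$ in distribution in $C(\KK_M\times[0,T])$.

Let $\D(t)={\rm diag}\,\phi'(H(t)+y_k(t))$, and let $\R(t,s)$ be the propagator
of $-{\bf I}+\A\D(t)$. For a set $S$ of neurons, $\A^S$ is $\A$ with the columns
in $S$ replaced by zero. The objects $\y^S,\D^S,\R^S$ are built from $\A^S$. The
letter $K$ denotes a variable of the form $Ce^{C\|\A\|}$. When time derivatives
are estimated, $K$ may also contain a power of $1+n^{-1/2}|\x(0)|$. By (a),
$\|K\|_p\le C$ for $p=O(n)$. Gronwall's inequality gives
\begin{equation}\label{gron}
\|\R\|\le K,\quad|\y-\y^S|\le K|S|^{1/2},\quad
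|\y-\tilde\y|\le K\sqrt n\,\delta.
\end{equation}
Here $\tilde\y$ corresponds to a control and a source which differ from $c$ and
$\eta$ by at most $\delta$ in every coordinate. For the standard source we also
have $|\y'|\le K\sqrt n$.

\begin{lemma}\label{lem:1}
For deterministic continuous sources, $|S|\le2$ and $2\le p=O(n)$,
\begin{align}
\big\|\,|\y(t)-\y^S(t)|_\infty\big\|_p&\le C(p+\log n)^{1/2}n^{-1/2},\label{cav}\\
\big\|\,|\y(t)-\tilde\y(t)|_\infty\big\|_p&\le C(p+\log n)^{1/2}(\delta+n^{-1/2}).\label{sup}
\end{align}
\end{lemma}

{\bf Proof of Lemma \ref{lem:1}.} Let $\A_l$ be the $l$-th column of $\A$. For
continuous functions $b=(b_l)_{l\in S}$, let $\y[b]$ solve (\ref{clamp}) with
$\A\psi$ replaced by $\A^S\psi+\sum_{l\in S}\A_lb_l(s)$. Then $\y^S=\y[0]$ and
$\y=\y[b^*]$, where $b^*_l(t)=\psi(t,y_l(t))$. Write
\[
\y[b]=\y^S+\z[b]+\dd[b],\qquad
\z[b](t)=\sum_{l\in S}\int_0^t\R^S(t,s)\A_lb_l(s)ds.
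\]
If $|b_l|\le2$, then
$|z_k[b](t)|\le\bar z_k(t):=2\sum_l\int_0^t|(\R^S(t,s)\A_l)_k|ds$. The columns
$\A_l$ are independent of $\R^S$ and sub-Gaussian. Hence
\begin{equation}\label{zbar}
|\bar\z(t)|\le K,\qquad
\big\|\,|\bar\z(t)|_\infty\big\|_p\le C(p+\log n)^{1/2}n^{-1/2}.
\end{equation}
Further, $\dd'=-\dd+\A^S(\psi(\y[b])-\psi(\y^S)-\D^S\z)$, and the $k$-th
coordinate of the bracket is $O(|d_k|+z_k^2)$. So for all such $b$ and all real
$\lambda$,
\begin{equation}\label{d}
\sup_t|\dd[\lambda b](t)|\le K\lambda^2\int_0^T|\bar\z(s)|_\infty ds.
\end{equation}
Taking $b=b^*$ and $\lambda=1$ proves (\ref{cav}).

Now take $S=\{k\}$. We have $y_k^S(t)=\eta_k(t)+\sum_{l\ne k}A_{kl}v^S_l$, where
$\vv^S=\int_0^te^{-(t-s)}\psi(s,\y^S(s))ds$. The coordinates $v_l^S$, $l\ne k$,
do not depend on the $k$-th row. Since
$|\vv^S-\tilde\vv^S|\le K\sqrt n\,\delta$, we get
$\|y^S_k-\tilde y^S_k\|_p\le C\sqrt p\,\delta$. Combine this with (\ref{cav}), and
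replace $p$ by $p+\log n$ to take the maximum over $k$. This gives (\ref{sup}).
$\square$

\medskip
Consider finitely many controls $c_\alpha$ and times $t_\alpha$, $\alpha\le d$,
with the same matrix and source. For $f\in C^3_b(\mathbb R^d)$ put
$f_j=f\big((y_j^{c_\alpha}(t_\alpha))_\alpha\big)$, and set
\[
\Sigma_n(\alpha,\beta)=n^{-1}\sum_k\sigma_kv_k^\alpha v_k^\beta,\qquad
\vv^\alpha=\int_0^{t_\alpha}e^{-(t_\alpha-s)}\psi_\alpha(s,\y^{c_\alpha}(s))ds.
\]
For i.i.d.\ sources, let $\Phi_f(\Sigma)$ be the expectation of $f$ at the sum
of $(\eta_1(t_\alpha))_\alpha$ and an independent centered normal vector with
covariance $\Sigma$. By Gaussian interpolation, $\Phi_f$ is Lipschitz.

\begin{lemma}\label{lem:2}
Let the $\eta_j$ be i.i.d.\ continuous processes independent of $\A$, and let
$|\kappa_j|\le C$ be deterministic. Uniformly in the law of the source,
\begin{equation}\label{lln}
\Big\|n^{-1}\sum_j\kappa_j\big(f_j-\Phi_f(\Sigma_n)\big)\Big\|_2\le C(n^{-1}\log n)^{1/4}.
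\end{equation}
For the standard source, $E|\Sigma_n-\Sigma|\to0$, where $\Sigma$ is the
covariance matrix of the variables $Y^{c_\alpha}(t_\alpha)-e^{-t_\alpha}\xi$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:2}.} Let $S=\{i,j\}$, $i\ne j$. Let $\BB$ be the
$\sigma$-algebra generated by the $A_{kl}$ and $\eta_k$ with $k,l\notin S$. Given
$\BB$, the variables $f_i^S$ and $f_j^S$ are independent and identically
distributed. By Lindeberg's replacement, their conditional mean is
$\Phi_f(\Sigma_n^S)+O(n^{-1/2})$, where $\Sigma_n^S$ is formed from the $y_k^S$,
$k\notin S$. Also $|\Sigma_n-\Sigma_n^S|\le Kn^{-1/2}$ by (\ref{gron}). Together
with (\ref{cav}), this shows that
\[
E\{(f_i-\Phi_f(\Sigma_n))(f_j-\Phi_f(\Sigma_n))\}=O((n^{-1}\log n)^{1/2}),
\]
which proves (\ref{lln}).

Let $\rho_n(t)$ be the supremum of $E|\Sigma_n-\Sigma|$ over all pairs of
controls and pairs of times up to $t$. Apply (\ref{lln}) with
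$\kappa_j=\sigma_j$ and $f(y,\tilde y)=\psi_\alpha(s,y)\psi_\beta(s',\tilde y)$.
We find that $n^{-1}\sum\sigma_kf_k$ differs from $g^2\Phi_f(\Sigma)$ by at most
$o(1)+C\rho_n(s\vee s')$ in $L^1$. Integrating these two quantities against
$e^{-(t_\alpha-s)-(t_\beta-s')}$ gives $\Sigma_n(\alpha,\beta)$ and, because
$\cS$ is an isometry, $\Sigma(\alpha,\beta)$. Hence
$\rho_n(t)\le o(1)+C\int_0^t\rho_n$, and $\rho_n(T)\to0$. $\square$

\begin{lemma}\label{lem:3}
The finite-dimensional distributions of $Z_n$ converge to those of $Z$, and
$\sup_{c,t}|E\{Z_n(c,t)\}|\to0$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:3}.} We write $O_*(\alpha_n)$ for a variable whose
$L^p$ norm is $O(n^\rho\alpha_n)$ for all fixed $p$ and $\rho>0$. For vectors
this refers to the Euclidean norm. Fix $S=\{i,j\}$ and keep the notation of the
last two proofs. Throughout, $|b_l|\le2$.

{\it Step 1: expansion to second order.} Put $\V_1[b]=\D^S\z[b]$, and define
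$\V_2[b]$ by
\[
\V_2=\D^S\z_2+\tfrac12\phi''(H\u+\y^S)\,\z^2,\qquad
\z_2'=-\z_2+\A^S\V_2,\quad\z_2(0)=0.
\]
Then $\V_2[b](t)=\sum_{l,l'}\iint\V_{ll'}(t;s,s')b_l(s)b_{l'}(s')dsds'$. The kernel
is obtained by applying operators of norm at most $K$ to the products
$(\R^S\A_l)(\R^S\A_{l'})$ and integrating in time. Each coordinate of such a
product has $L^p$ norm $O(1/n)$. So for fixed $p$,
\begin{equation}\label{ker}
\big\|\,|\V_{ll'}(t;s,s')|\,\big\|_p\le C_pn^{-1/2}.
\end{equation}
The vector
${\bf h}=\psi(\y[b])-\psi(\y^S)-\D^S(\z+\dd)-\frac12\phi''\z^2$ has coordinates
$O(|z_k|^3+|z_kd_k|+d_k^2)$, and
$(\dd-\z_2)'=(-{\bf I}+\A^S\D^S)(\dd-\z_2)+\A^S{\bf h}$. By (\ref{zbar}) and
(\ref{d}) we therefore have
\begin{equation}\label{exp}
\psi(\y[\lambda b])=\psi(\y^S)+\lambda\V_1[b]+\lambda^2\V_2[b]+O_*(|\lambda|^3/n),
\end{equation}
provided that $|\dd[\lambda b](t)|_\infty=O_*(|\lambda|n^{-1/2})$. This condition
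holds in two cases. For $\lambda=1$ it follows from (\ref{d}), even after taking
the supremum over $b$, so that $b$ may be random. For deterministic $b$ and
$|\lambda|\ge1$ it follows from (\ref{zbar}) and (\ref{sup}). Indeed,
$\y[\lambda b]$ is a clamped network with matrix $\A^S$. Its sources are i.i.d.,
are independent of $\A^S$, and differ from the standard ones by
$O_*(|\lambda|n^{-1/2})$, uniformly in the coordinate and the time.

{\it Step 2: the second-order terms are negligible.} Let $l\in S$. The
coordinates $k\notin S$ of the kernel in (\ref{ker}) are independent of
$(A_{lk})_{k\notin S}$. The equation for $\z_2$ thus gives
$\sup_b|(\z_2)_l|=O_*(1/n)$, and hence
\begin{equation}\label{V2l}
\sup_b|\V_2[b]_l|=O_*(1/n).
\end{equation}
Next put $b^0_l(t)=\psi(t,y_l^S(t))$. We claim that
\begin{equation}\label{V2m}
E|(\m,\V_2[b^0](t))|=o(n^{-1/2}).
\end{equation}
Take first a deterministic $b$. Apply (\ref{lln}) to $\y[\lambda b]$ with
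$\kappa_k=\sqrt n\,m_k$. Since $\sum m_k=0$, we get
$\|(\m,\psi(\y[\lambda b]))\|_2\le C(n\log n)^{1/4}$ for every $\lambda$. Adding
the expansions (\ref{exp}) for $\lambda$ and $-\lambda$, we obtain
\[
\|(\m,\V_2[b])\|_2\le C_\rho n^\rho\big(n^{1/4}\lambda^{-2}+\lambda n^{-1}\big).
\]
For $\lambda=n^{5/12}$ this is $O(n^{\rho-7/12})$.

The random functions $b_l^0$ are bounded by $2$, and
$E\int_0^T|(b^0_l)'|^2dt\le C$, because the $l$-th row of $\A^S$ is independent
of $\BB$. By the Arzel\`a--Ascoli theorem, for every $\rho>0$ there is a finite
set of deterministic $b$, independent of $n$, whose uniform distance from $b^0$
has $L^2$ norm at most $\rho$. By (\ref{ker}), replacing $b^0$ by the nearest
element of this set changes the left side of (\ref{V2m}) by at most
$C\rho n^{-1/2}$. This proves (\ref{V2m}).

{\it Step 3: Stein's identity.} For fixed real $\theta_\alpha$ let
\[
\zeta=\sum_\alpha\theta_\alpha Z_n(c_\alpha,t_\alpha)=\sum_km_kf_k,\qquad
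f_k=\sum_\alpha\theta_\alpha\psi_\alpha(t_\alpha,y_k^{c_\alpha}(t_\alpha)).
\]
Let $v$ be the variance of $\sum\theta_\alpha Z(c_\alpha,t_\alpha)$. For each
control use (\ref{exp}) with $\lambda=1$ and $b=b^*$. By (\ref{cav}),
$b^*(s)-b^0(s)=O_*(n^{-1/2})$. The kernels of $\V_1[b]_l$, $(\m,\V_1[b])$ and
$\V_2[b]$ are all $O_*(n^{-1/2})$. So we may replace $b^*$ by $b^0$ in these terms
at a cost $O_*(1/n)$. By (\ref{V2l}) and (\ref{V2m}),
\[
f_i-f_j=f_i^S-f_j^S+\ell_1+O_*(1/n),\qquad
\zeta=\zeta_\BB+m_if_i^S+m_jf_j^S+\ell_2+\ell_3.
\]
Here $\zeta_\BB=\sum_{k\notin S}m_kf_k^S$ is $\BB$-measurable, all three $\ell$'s
are $O_*(n^{-1/2})$, and $E|\ell_3|=o(n^{-1/2})$. The terms $\ell_1,\ell_2$ are
linear in $\A_i,\A_j$, with coefficients depending only on $\A^S$ and $\x(0)$.
So they have mean zero given $\A^S$ and $\x(0)$.

Let $F(x)=e^{{\rm i}\theta x}$ with $\theta$ in a bounded set, and expand
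$F(\zeta)$ around $\zeta_\BB$. Since $f_i^S,f_j^S$ are i.i.d.\ given $\BB$,
\begin{align*}
E\{(f_i-f_j)F(\zeta)\}
&=(m_i-m_j)E\{{\rm Var}(f_i^S|\BB)F'(\zeta_\BB)\}+o(n^{-1/2})\\
&=(m_i-m_j)\,v\,E\{F'(\zeta)\}+o(n^{-1/2}).
\end{align*}
The second line uses Lemma \ref{lem:2} and the formula for conditional means in
its proof. Now (\ref{m}) implies
\[
\zeta=\frac1{2n}\sum_{i,j}(m_i-m_j)(f_i-f_j),\qquad
\frac1{2n}\sum_{i,j}(m_i-m_j)^2=1.
\]
Therefore $E\{\zeta F(\zeta)\}=vE\{F'(\zeta)\}+o(1)$, uniformly. The case
$\theta=0$ is the assertion about the mean. Integrating this differential
equation in $\theta$ gives $E\{e^{{\rm i}\theta\zeta}\}\to e^{-v\theta^2/2}$.
$\square$

\medskip
It remains to prove equicontinuity. Fix $(c,t)$, and for $s\le t$ put
\[
\w(s)=\R(t,s)^T\D(t)\m,\qquad\q(s)=\A^T\w(s).
\]
Both vectors have norm at most $K$. With $\partial_{ij}=\partial/\partial W_{ij}$,
\begin{equation}\label{adj}
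\begin{gathered}
-\w'=-\w+\D\q,\qquad\nabla_{\x(0)}Z_n=\w(0),\\
\partial_{ij}Z_n=n^{-1/2}\int_0^tw_i(s)\psi(s,y_j(s))ds.
\end{gathered}
\end{equation}
We need to know that $\q$ is spread over many coordinates. Let $\vv_S$ be the
vector $\vv$ with the coordinates outside $S$ set to zero, and put
$N_l(\vv)=\max_{|S|=l}|\vv_S|$. Separating the $l$ largest coordinates of $\vv$,
we see that for any vector $\Delta$,
\begin{equation}\label{N}
|\Delta\vv|\le\big(|\Delta|_\infty+l^{-1/2}|\Delta|\big)N_l(\vv).
\end{equation}

\begin{lemma}\label{lem:4}
Let $\A_{i\cdot}$ be the rows of $\A$. For $1\le l\le n$ and $2\le p=O(n)$,
\[
\|N_l(\q(s))\|_p+\|\max_iN_l(\A_{i\cdot})\|_p\le
Cn^{-1/2}\big(l\log(en/l)+p\big)^{1/2}.
\]
\end{lemma}

{\bf Proof of Lemma \ref{lem:4}.} There are at most $(en/l)^l$ sets $S$ of size
$l$, and $E\exp(n|(\A_{i\cdot})_S|^2/C)\le2^l$. A union bound gives the estimate
for the rows. Let $\w^S$ be the vector $\w$ built from $\A^S$. It is independent
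of the columns in $S$, so the same exponential bound holds for
$(\A^T\w^S)_S/|\w^S|$. As $|\w^S|\le K$, the asserted estimate holds for
$\Xi_l(s)=\max_{|S|=l}|(\A^T\w^S(s))_S|$.

By (a) we can choose $C_0$ such that $\|\A\|\le C_0$ outside an event of
probability $2e^{-n}$. That event contributes at most
$Ce^{-n/2p}\le C\sqrt{p/n}$ to the $L^p$ norm. Outside it $K\le C$. We have
\[
-(\w-\w^S)'=\big(-{\bf I}+\D^S(\A^S)^T\big)(\w-\w^S)+\D^S\q_S+(\D-\D^S)\q.
\]
The diagonal of $\D-\D^S$ has bounded entries and Euclidean norm at most
$C\sqrt l$. So by (\ref{N}) the last two terms have norm at most $CN_l(\q)$. By
(\ref{m}), $|\w(t)-\w^S(t)|\le C\sqrt{l/n}$. Since
$|\q_S|\le\Xi_l+C|\w-\w^S|$, taking the maximum over $S$ yields
\[
N_l(\q(s))\le\Xi_l(s)+C\sqrt{l/n}+C\int_s^tN_l(\q(s'))ds'.
\]
Gronwall's inequality completes the proof. $\square$

\begin{lemma}\label{lem:5}
Assume in addition that $|W_{ij}|\le2\log n$. Let $n^{-3/5}\le\delta\le1$ and
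$p=2/\delta$. If $(c,t)$ and $(\tilde c,\tilde t)$ are at distance at most
$3\delta$, then $\zeta=Z_n(c,t)-Z_n(\tilde c,\tilde t)$ satisfies
$\|\zeta-E\zeta\|_p\le C\delta^{1/7}$.
\end{lemma}

{\bf Proof of Lemma \ref{lem:5}.} Let $t\le\tilde t$, and put
$\Delta_k(s)=\min\{1,\delta+|y_k(s)-\tilde y_k(s)|\}$. Then
$|\Delta|\le K\sqrt n\,\delta$. The $k$-th entries of $\D-\tilde\D$ and
$\psi(\y)-\tilde\psi(\tilde\y)$ are $O(\Delta_k)$. We first show that
\begin{equation}\label{Xi}
\Xi:=K\delta+K\int_0^t\big(|\Delta\q|+\max_i|\Delta\A_{i\cdot}|\big)ds
\quad\hbox{satisfies}\quad\|\Xi\|_p\le C\delta^{1/2+1/7}.
\end{equation}
We use (\ref{N}), Lemma \ref{lem:4} and H\"older's inequality. If
$\delta\ge n^{-1/3}$, take $l=\lceil n\delta^2\rceil\ge p/2$ and use
$|\Delta|_\infty\le1$. The result is $C\delta\sqrt{\log(e/\delta)}$. If
$\delta<n^{-1/3}$, take $l=\lceil1/\delta\rceil$ and use (\ref{sup}). The result
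is
\[
C\big(\delta^{1/2}+(n\delta)^{-1/2}+n^{1/2}\delta^{3/2}\big)
\Big(\frac{\log n}{n\delta}\Big)^{1/2}\le C\delta^{2/3}\sqrt{\log(1/\delta)},
\]
because $n^{-1}\le\delta^{5/3}$. This proves (\ref{Xi}).

By (\ref{m}), (\ref{gron}) and the bound on $\y'$, we have
$|\w(t)-\tilde\w(t)|\le K\delta$. Moreover,
\[
-(\w-\tilde\w)'=(-{\bf I}+\tilde\D\A^T)(\w-\tilde\w)+(\D-\tilde\D)\q.
\]
Hence $|\w(s)-\tilde\w(s)|\le\Xi$ for $s\le t$. In (\ref{adj}) write
$w_i\psi_j-\tilde w_i\tilde\psi_j=(w_i-\tilde w_i)\psi_j+\tilde w_i(\psi_j-\tilde\psi_j)$.
Use Minkowski's inequality in $s$, and sum over $j$ first. After enlarging $K$
we get
\begin{equation}\label{grad}
|\nabla_{\x(0)}\zeta|^2+\sum_{i,j}(1+W_{ij}^2)(\partial_{ij}\zeta)^2\le\Xi^2.
\end{equation}

Since the $W_{ij}$ may be discrete, we also need higher derivatives.
Differentiating (\ref{clamp}) and using $|\vv\tilde\vv|\le|\vv||\tilde\vv|$, we
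obtain $|\partial_{ij}^k\y|\le Kn^{-k/2}$ for $k\le3$. Hence
$|\partial_{ij}^3Z_n|\le Kn^{-3/2}$. The second derivative equals
\[
\partial_{ij}^2Z_n=\big(\m,\phi''(\partial_{ij}\y)^2\big)(t)
+\int_0^t\Big[\big(\q,\phi''(\partial_{ij}\y)^2\big)
+2n^{-1/2}w_iD_{jj}\partial_{ij}y_j\Big]ds.
\]
Here $(\partial_{ij}y_k(s))^2\le Cn^{-1}\Pi_{ki}(s)$, where
$\Pi_{ki}(s)=\int_0^sR_{ki}(s,s')^2ds'$. The row and column sums of $\Pi$ are at
most $K$, so $\|\Pi\|\le K$. It follows that
$|\partial_{ij}^2Z_n|\le n^{-1}\theta_i$ for a vector $\theta$ with
$|\theta|\le K$. Thus $\sum_{i,j}(\partial_{ij}^2Z_n)^2\le K/n$. Changing one entry
changes $K$ by a bounded factor. So Taylor's formula and (\ref{grad}) give
\[
\sum_{i,j}E'(\zeta-\zeta^{(ij)})^2\le C\Xi^2+Kn^{-1}\log^6n.
\]
Apply the first inequality of (d) conditionally on $\x(0)$, and the second to
$E\{\zeta|\x(0)\}$. We get
$\|\zeta-E\zeta\|_p\le C\delta^{1/7}+Cn^{-1/5}\log^3n\le C\delta^{1/7}$.
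$\square$

\medskip
{\bf Proof of Theorem \ref{thm:1}(ii).} We first show that
\begin{equation}\label{field}
Z_n\to Z\quad\hbox{in distribution in }C(\KK_M\times[0,T]).
\end{equation}
Truncate the $W_{ij}$ at $\log n$ and center them again. With probability tending
to one this changes $\A$ by $O(n^{-2})$ in norm. It therefore changes $Z_n$ by at
most $Kn^{-3/2}$, uniformly. So we may assume that Lemma \ref{lem:5} applies.

For $\delta_k=2^{-k}\ge n^{-3/5}$ take $\delta_k$-nets of cardinality at most
$e^{C/\delta_k}$, and let $P_k$ be the nearest point maps. Put
$Z_n^\circ=Z_n-EZ_n$. Lemma \ref{lem:5} with $p=2/\delta_k$ gives
\[
E\sup|Z_n^\circ\circ P_k-Z_n^\circ\circ P_{k-1}|\le
(e^{C/\delta_k})^{1/p}\,C\delta_k^{1/7}\le C\delta_k^{1/7}.
\]
Below the last scale we use that $Z_n$ is $K\sqrt n$-Lipschitz. Hence
\[
E\sup|Z_n^\circ-Z_n^\circ\circ P_k|\le C2^{-k/7}+Cn^{-1/10}.
\]
Together with Lemma \ref{lem:3} and the continuity of $Z$, this proves
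(\ref{field}).

Next, for fixed $c$ the empirical measure of the paths $y^c_i$ converges in
probability to the law of $Y^c$. Lemma \ref{lem:2} gives the finite-dimensional
marginals, and $n^{-1}\int_0^T|\y'|^2dt\le K$ gives tightness. The convergence is
uniform in $c\in\KK_M$. Indeed, for controls at distance $\delta$,
\[
n^{-1}\sum_i\sup_t|y_i-\tilde y_i|^2\le Tn^{-1}\int_0^T|\y'-\tilde\y'|^2dt\le K\delta^2,
\]
and similarly for $Y^c$. The same argument applies with any deterministic
probability weights bounded by $C/n$. This covers the subsets in the theorem,
and also shows that in probability
\begin{equation}\label{rate}
\sup_{c,t}\big|(\pi,\phi(H\u+\y^c(t)))-\vartheta E_0\phi(H+Y^c(t))\big|\to0.
\end{equation}

Now return to (\ref{dyn}), and put $r_n=(\pi,\phi(\x))$. Then $\x-H_n\u$ solves
(\ref{clamp}) with the random control $(H_n,r_n)$. Fix $M_0$. Let $t_n$ be the
first time at which $|H_n'|\ge M_0$, or $T$ if there is none, and let $c_n$ be
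$(H_n,r_n)$ stopped at $t_n$. Before $t_n$ we have $|r_n'|\le CM_0+K$. So for a
suitable $M$, $c_n\in\KK_M$ with probability tending to one, and we may ignore the
exceptional event. The triples $(Z_n,c_n,t_n)$ are tight. Let $(Z,c,t_\infty)$ be
a limit point in distribution.

On $[0,t_n]$ we have $H_n'=-H_n+aZ_n(c_n,\cdot)$. By (\ref{field}) and
(\ref{rate}), on $[0,t_\infty]$ the control $c$ has the form $(H,r^H)$, where $H$
solves (\ref{H}). Here we use that $Z(c,t)$ depends only on the restriction of
$c$ to $[0,t]$. By part (i), $H$ is the restriction of the unique solution. In
particular,
\[
\limsup_n{\rm Prob}\{t_n<T\}\le{\rm Prob}\{\sup_{t\le T}|H'(t)|\ge M_0\}.
\]
The right side tends to zero as $M_0\to\infty$. Hence $(H_n,r_n)\to(H,r^H)$ in
distribution. The uniform convergence of the clamped empirical measures now gives
the assertions about $\N_n$. $\square$

\medskip
From now on $\phi=\tanh$, $\vartheta=1$ and $E_0\xi=0$. We write
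\[
F=\phi(H+Y)-E_0\phi(H+Y),\qquad Y'=-Y+g\cS F,\qquad Z(H,t)=G(F(t)),
\]
and note that $E_0Y=0$. Put $\ee_k=\cS^k\xi/\|\xi\|$. Since $\xi$ is orthogonal to
$\GG$, the $\ee_k$, $k\ge0$, are centered and orthonormal.

\medskip
{\bf Proof of Theorem \ref{thm:2}.} (i) We may assume that $0<\gamma<1-g$. A
$1$-Lipschitz function of $Y$ has standard deviation at most $\|Y\|$. Hence
$\|F\|\le\|Y\|\le e^{-(1-g)t}\|\xi\|$ for every $H$. For $M$-Lipschitz
$H,\tilde H$ at distance $\delta$, the same observation gives
\[
\|F-\tilde F\|\le\|Y-\tilde Y\|+C\delta\|Y\|,\qquad\|F'\|\le CM\|Y\|.
\]
Thus $\|F-\tilde F\|\le C\delta(1+t)e^{-(1-g)t}$. These constants do not depend on
$T$ or $M\ge1$. By (b), the supremum of $|Z(H,t)|$ over $M$-Lipschitz $H$ and
$t\in[k,k+1]$ has expectation at most $C\sqrt M(1+k)e^{-(1-g)k}$. Summing over
$k$ and dyadic $M$, we find a finite random $\Lambda$ with
$|Z(H,t)|\le\Lambda M^{3/4}e^{-\gamma t}$ for all $t$, all $M\ge1$ and all
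$M$-Lipschitz $H$. For the solution of (\ref{H}), the number
$M_T=1+\sup_{t\le T}|H'|$ therefore satisfies $M_T\le1+2a\Lambda M_T^{3/4}$. So it
is bounded in $T$, and $H(t)=O(e^{-\gamma t})$. Since $\gamma<1-g$ is arbitrary,
(i) follows.

(ii) Put $\chi=E_0\phi'(X)$. We have $Y(t)-e^{-t}\xi\in\GG$. Gaussian integration
by parts gives $E_0\{\ee_kF\}=\chi E_0\{\ee_kY\}$ for $k\ge1$. Also
$E_0\{\ee_0F\}>0$, because $\phi$ is strictly increasing and $\xi$ is independent
of $\GG$. For $0<\lambda<1$ the function
$\ell(t)=\sum_{k\ge1}\lambda^kE_0\{\ee_kY(t)\}$ therefore satisfies
\[
\ell'=(g\lambda\chi-1)\ell+g\lambda E_0\{\ee_0F\}>(g\lambda\chi-1)\ell,\qquad\ell(0)=0.
\]
So $\ell(1)>0$ and $\ell(t)\ge\ell(1)\exp\int_1^t(g\lambda\chi-1)ds$. But $\ell$
is bounded, since $\|Y\|\le\|\xi\|+g$. Hence
$\limsup t^{-1}\int_0^tg\chi\,ds\le1/\lambda$. Let $\lambda\to1$, and use
$\phi'=1-\phi^2$ for the last assertion. $\square$

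\medskip
{\bf Proof of Theorem \ref{thm:3}.} Now $T=a^{1/10}$, and constants do not depend
on $a$. For any locally Lipschitz $H$ with $H(0)=0$, define a clock and an
amplitude by
\[
\tau(t)=g\int_0^t\phi'(H(s))ds\le gt,\qquad\omega(t)=\e e^{\tau(t)-t}.
\]
The variables $\gamma_k=G(\ee_k)$ are independent and standard normal. Put
\[
\Gamma(\tau)=\sum_{k\ge0}\gamma_k\frac{\tau^{k+1}}{(k+1)!},\qquad
\beta(\tau)=e^{-\tau}\Gamma(\tau),
\]
\[
\EE(H,t)=e^{-\tau(t)}\Big(\frac g\e\int_0^te^sZ(H,s)ds-\Gamma(\tau(t))\Big).
\]
Then the solution of (\ref{H}) satisfies the exact identity
\begin{equation}\label{key}
H(t)=g^{-1}a\,\omega(t)\big(\beta(\tau(t))+\EE(H,t)\big).
\end{equation}
We shall see that $\EE$ is small. So $H$ is essentially the common term of the
linear network, with the interaction run by the clock $\tau$.

Let $\tau_0=a^{-1/3}$. Put $\bar\omega(\sigma)=2\e$ for $\sigma\le\tau_0$, and
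$\bar\omega(\sigma)=a^{-1/2}$ for $\sigma>\tau_0$. For large $a$ we have
$\int_0^{gT}\bar\omega\le a^{-1/3}$. Call $(H,t)$ {\it admissible} if $t\le T$ and
$\omega(s)\le\bar\omega(\tau(s))$ for all $s\le t$. No bound on the Lipschitz
constant of $H$ is imposed.

\begin{lemma}\label{lem:6}
For large $a$, every admissible pair satisfies $\|Y^H(t)\|\le2\omega(t)$. With
suprema over admissible pairs,
\[
E\sup|\EE(H,t)|\le CTa^{-1/3},\qquad
E\sup_{\tau(t)\le\tau_0}|\EE(H,t)|\le C\e\tau_0.
\]
\end{lemma}

{\bf Proof of Lemma \ref{lem:6}.} With $h=\tanh H$ we have
\[
\frac{\phi(H+y)-\phi(H)}{\phi'(H)}=\frac{\sinh y}{\cosh y+h\sinh y}=y+y^2k(h,y).
\]
For $|h|\le1$ the denominator is at least $e^{-|y|}$. So $k$ and its first
derivatives are bounded by $Ce^{C|y|}$. Write $Y=\omega U$, and use
$\sigma=\tau(s)$ as time. Then $F=\omega\phi'(H)(U+Q)$ and
\[
\frac{dU}{d\sigma}=(\cS-1)U+\cS Q,\qquad Q=\omega(1-E_0)\big(U^2k(h,\omega U)\big).
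\]
Hence
\[
U(\sigma)=e^{\sigma(\cS-1)}\xi+V(\sigma),\qquad
V(\sigma)=\int_0^\sigma e^{(\sigma-\sigma')(\cS-1)}\cS Q(\sigma')d\sigma',
\]
and the operators in these formulas are contractions. On
${\rm span}(\xi)+\GG$ the sub-Gaussian norm is equivalent to $\|\cdot\|$. So for
$U,\tilde U$ in this space with norms at most $2$, and for
$\omega,\tilde\omega\le\bar\omega\le1$, H\"older's inequality gives
\begin{equation}\label{Q}
\|Q\|\le C\bar\omega,\qquad
\|Q-\tilde Q\|\le C|\omega-\tilde\omega|+C\bar\omega\big(|h-\tilde h|+\|U-\tilde U\|\big).
\end{equation}
By continuity, $\|U\|\le1+Ca^{-1/3}<2$ along every admissible pair. This is the
first assertion.

Since $G(e^{\sigma\cS}\xi)=\Gamma'(\sigma)$, for each fixed pair we have almost
surely
\[
\EE(H,t)=\int_0^{\tau(t)}e^{-(\tau(t)-\sigma)}G\big(V(\sigma)+Q(\sigma)\big)d\sigma.
\]
Take a finite family of admissible pairs, and continue each of them by $\omega=0$,
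$h=0$ for $\sigma>\tau(t)$. Let $w_V(\sigma)$ and $w_Q(\sigma)$ be the expected
maxima of $|G(V(\sigma))|$ and $|G(Q(\sigma))|$ over the family. By (\ref{Q}), the
increments of $G(Q)$ over the family are dominated by those of
$C(\omega\gamma'+\bar\omega h\gamma''+\bar\omega G(V))$, where $\gamma',\gamma''$
are new independent standard normal variables. So (c) gives
\[
w_Q(\sigma)\le C\bar\omega(\sigma)(1+w_V(\sigma)),\qquad
w_V(\sigma)\le C\int_0^\sigma(w_Q+\bar\omega)d\sigma'.
\]
Hence $w_V(\sigma)\le C\int_0^\sigma\bar\omega$ and $w_Q\le C\bar\omega$.
Integrating over $[0,gT]$ or $[0,\tau_0]$ proves both bounds for the finite
family, with constants independent of the family. The field $\EE$ is continuous
on each $\LL_M\times[0,T]$. So the full suprema equal suprema over a countable
set, and monotone convergence completes the proof. $\square$

\medskip
We continue with Theorem \ref{thm:3}. In terms of the modified Bessel function
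$I_0$,
\begin{equation}\label{cov}
E\{\beta(\tau)\beta(\sigma)\}=e^{-\tau-\sigma}\big(I_0(2\sqrt{\tau\sigma})-1\big)
\sim\frac{e^{-(\sqrt\tau-\sqrt\sigma)^2}}{(4\pi\sqrt{\tau\sigma})^{1/2}}
\qquad(\tau,\sigma\to\infty).
\end{equation}
So the standard deviation of $\beta(\tau)$ is at least
$C^{-1}\min\{\tau,\tau^{-1/4}\}$. The set
${\cal D}=\{\tau\le gT:|\beta(\tau)|\le2T^{-2}\}$ therefore has expected length
$O(T^{-3/4})$. Also $|\beta(\tau)|\le\tau\sup_k|\gamma_k|/(k+1)$, and
$\beta(\tau)=\gamma_0\tau+O(\tau^2)$ near zero. Finally, $Ta^{-1/3}=o(T^{-2})$ and
$\e\to0$. By Lemma \ref{lem:6}, with probability tending to one all of the
following hold:
\begin{itemize}
\item ${\cal D}$ has length at most $1$, and $|\beta|\le T^2$ on $[0,gT]$;
\item $|\EE|\le T^{-2}$ for all admissible pairs;
\item $|\beta(\tau)+\EE|\ge\tau_0/\log a$ for admissible pairs with
$\tau(t)\in[\tau_0/2,\tau_0]$.
\end{itemize}
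We work on this event, and $H$ now denotes the solution of (\ref{H}).

{\it Contraction.} Choose $C_1$ with $g\phi'(C_1/g)\le1/2$, and put
$\omega_1=C_1T^2/a=C_1a^{-4/5}$. Let $(H,t)$ be admissible. If $\omega\ge\omega_1$
and $\tau\notin{\cal D}$, then (\ref{key}) gives $|H|\ge C_1/g$, and so
$\tau'\le1/2$. Thus, whenever $\omega\ge\omega_1$,
\[
(\log\omega)'=\tau'-1\le-\tfrac12+\tau'{\bf 1}_{\cal D}(\tau).
\]
The integral of the last term is at most $1$. Hence
\begin{equation}\label{contr}
\omega(t)\le e\max\{\omega_1,\ \omega(s)e^{-(t-s)/2}\},\qquad s\le t.
\end{equation}

{\it Admissibility up to $T$.} While $\tau\le\tau_0$ we have
$\omega\le2\e e^{-t}$, so the pair is admissible. Suppose that
$\tau(t_0)=\tau_0$ for some $t_0\le T$. We claim that
$\omega(t_0)\le a^{-1/2}/3$. Otherwise $t_0\le\log a$, and
$\omega\ge a^{-1/2}/6$ on $[0,t_0]$. By (\ref{key}) we would then have
$|H|\ge a^{1/7}$, and so $\tau'\le4g\exp(-2a^{1/7})$, while
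$\tau\in[\tau_0/2,\tau_0]$. The clock could not cross this interval in time
$\log a$. This proves the claim. Now (\ref{contr}) with $s=t_0$ gives
$\omega\le(e/3)a^{-1/2}$ for as long as the pair is admissible. By continuity,
$(H,T)$ is admissible.

{\it Assertion (i).} The first bound follows from Lemma \ref{lem:6} and
(\ref{contr}) with $s=0$. Next, $\omega$ decreases only when $|H|>x_c$. By
(\ref{key}) this requires $\omega\ge gx_c/(2aT^2)\ge a^{-2}$. Hence
\begin{equation}\label{om}
\min\{\e,a^{-2}\}\le\omega(t)\le1,\qquad t\le T.
\end{equation}
Since $\tau(t)-t=\log(\omega(t)/\e)$ and $\e\ge a^{-L}$, the second bound follows.

{\it Assertion (ii).} Put $B_a(s)=(4\pi t_a)^{1/4}\beta(t_a+s\sqrt{t_a})$. By
(\ref{cov}), the covariance of $B_a$ converges to that of $B$. For complex $\tau$
we have $E|\beta(\tau)|^2\le e^{-2\Re\tau}I_0(2|\tau|)$. So $E|B_a(s)|^2$ is
bounded on compact subsets of $\mathbb C$. By Cauchy's formula, $B_a\to B$ in
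distribution in $C^1$ on compact intervals.

Fix $s$, and put $t_*=t_a+s\sqrt{t_a}$ and $I=[t_*-t_a^{2/5},t_*]$. For $t\in I$,
assertion (i) gives $\tau(t)=t_a+(s+o(1))\sqrt{t_a}$. Since $B(s)\ne0$ almost
surely, the following holds on $I$ with probability as close to one as we wish,
if $C_2$ and $a$ are large. The function $\beta(\tau(t))$ has the sign of
$B_a(s)$, and
\[
C_2^{-1}\le t_a^{1/4}|\beta(\tau)|\le C_2,\qquad
|\beta'(\tau)/\beta(\tau)|\le C_2t_a^{-1/2}.
\]
Let $\Theta=g^{-1}a\omega\beta(\tau)$. By (\ref{key}), $H=\Theta(1+o(1))$
uniformly on $I$. By (\ref{om}), $\big|\log|\Theta|\big|\le C\log a$ there.
Moreover,
\[
(\log|\Theta|)'=g\phi'(H)\big(1+\beta'(\tau)/\beta(\tau)\big)-1
=g\phi'(H)-1+o(1).
\]
Fix a small $\rho>0$. This derivative is bounded above by a negative constant
when $|\Theta|\ge x_c+\rho$. It is bounded below by a positive constant when
$|\Theta|\le x_c-\rho$. So $|\Theta|$ enters $[x_c-\rho,x_c+\rho]$ within a time
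$O(\log a)$ and stays there. The length of $I$ is at least $(\log a)^{6/5}$.
Therefore
\[
H(t_*)-x_c\,{\rm sign}\,B_a(s)\to0\quad\hbox{in probability}.
\]
Applying this to finitely many $s$ proves (ii). $\square$

\end{document}
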